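# Non-Elementary Tree Sizes in Bounding Schemes for Stochastic Programs with Expected Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuhn's bounding scheme encloses the optimal value of a convex multistage stochastic program with expected value constraints between the values of two scenario tree problems. The bounds converge if the program is strictly feasible. This article shows that the required number of scenarios is not bounded by any elementary function of the size of the program. For every $n\ge2$ we construct a strictly feasible four-stage linear program with $O(n)$ bounded variables, fixed matrices with small rational entries, and five independent uniform random parameters. On every upper bounding tree that gives a finite bound, the number of scenarios exceeds a tower of $n$ twos. After one second-order cone constraint is added, all lower bounding trees up to that size miss the optimal value by at least $1/4$. For two-stage linear programs with a fixed number of uniform parameters, by contrast, a doubly exponential grid suffices for a finite upper bound and can be necessary. We also determine how far strict feasibility can be weakened. For serially independent data with positive densities on cubes, the grid bounds converge under refinement as soon as one upper bound is finite.

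**Key words.** stochastic programming, bounds, expected value constraints, strict feasibility, scenario trees, complexity

## 1 Introduction

A multistage stochastic program (MSP) with continuous data is usually solved on a scenario tree. Bounding schemes choose two trees whose optimal values enclose the true one. For convex MSPs they were developed by Frauendorfer [8], Kuhn [12], and Maggioni and Pflug [15], among others; see [16] for a recent survey.

Kuhn [13] extended this approach to programs that constrain conditional expectations, such as those with integrated chance constraints [11]; see also [14]. Relatively complete recourse is not required. Instead, the program is assumed to be strictly feasible. This makes the upper problem feasible on all sufficiently fine trees and keeps its dual solutions bounded, and convergence follows. Two questions remain. How fine must the tree be, and how much of strict feasibility is needed?

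Known results suggest a moderate answer to the first question when the horizon and the number of random parameters are fixed. The hardness results [5, 9] use many random parameters, and the sample sizes in [18] become large through the number of stages. Linear MSPs with random costs are even tractable for fixed horizon and dimensions [7]. In deterministic optimization, Khachiyan's example gives semidefinite programs whose solutions are doubly exponentially large [17], while convex polynomials over polyhedra satisfy singly exponential solution bounds [19]. For multistage integer programs, tower-type estimates have been reduced to triply exponential ones [10]. Towers are easy to produce if constraints such as $x_{k+1}\ge e^{x_k}$ are admitted, but we know of no earlier non-elementary lower bound for linear stochastic programs with uniform data.

Our main result gives such a bound with four stages, five uniform parameters and bounded decisions. It applies to every tree that satisfies the conditions of [13], including trees tailored to the program and trees with irrational data. The reason is that expected value constraints can force the decisions to carry out a computation involving products, positive parts and integrals. One integration produces a logarithm, and a second produces an exponentially flat function. This pair of integrations can be reused any number of times within the same four stages. The margin of strict feasibility that results is positive but extremely small.

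We answer the second question for grid trees and serially independent data with positive densities on cubes. Strict feasibility is needed only to obtain a first finite upper bound, after which refinement closes the gap. This covers programs with expected value *equalities*, which are never strictly feasible.

Several ingredients are borrowed. Expressing a monotone complementarity problem through one convex inequality is classical [4]. Circuits have been encoded in semidefinite programs by Tarasov and Vyalyi [20] and in quadratic programs by Fearnley et al. [6]. Our convergence proof treats promised expectations as state variables, as in [3], and uses integrals of fibres of convex sets, as in [2].

Section 2 recalls the problem and the bounding trees. Section 3 encodes circuits by linear constraints, and Section 4 presents the example. The main theorem is proved in Section 5. Section 6 treats two-stage programs, Section 7 establishes convergence without strict feasibility, and Section 8 concludes.

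## 2 Problem Formulation

Let $\zeta=(\eta,\xi)$ be a data process over stages $t=1,\dots,T$ with compact convex state space. Its filtration is $\mathbb F=\{\mathcal F^t\}$, and $\mathcal F:=\mathcal F^T$. Superscripts $t$ denote histories, and $X(\mathbb F)$ is the set of adapted policies with $x_t\in X_t$. We study

$$
\underset{x\in X(\mathbb F)}{\text{minimize}}\ \ \mathrm E\,c(x,\eta)\qquad\text{s.t.}\qquad \mathrm E(f_t(x,\xi)\,|\,\mathcal F^t)\le0\quad\text{a.s.},\quad t=1,\dots,T. \tag{$\mathcal P$}
$$

Let $\varphi(\tau)$ be the optimal value when all right-hand sides are replaced by $\tau$. A policy has *margin* $\gamma$ if it is feasible for $\tau=-\gamma$. The conditions of [13] are:

- (C1) $c$ is continuous, convex in $x$ and concave in $\eta$;
- (C2) each $f_t$ is continuous and jointly convex;
- (C3) each $X_t$ is convex and compact;
- (C4) some policy has a positive margin.

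We call $\mathcal P$ *linear* if $\eta$ is absent, $c$ and the $f_t$ are affine, and the $X_t$ are polytopes. Only the right-hand sides are then random.

**Definition 2.1.** A *tree* is a filtration $\{\mathcal G^t\}$ of finite $\sigma$-algebras together with an adapted process $(\eta',\xi')$. Its *scenarios* are the atoms of $\mathcal G:=\mathcal G^T$. If $\zeta_1$ is deterministic, $\mathcal G^1$ is taken to be trivial. For all $t$ and all bounded $h$ we require

$$
\begin{aligned}
h\text{ is }\mathcal G^t\text{-measurable}&\ \Longrightarrow\ \mathrm E(h|\mathcal F)\text{ is }\mathcal F^t\text{-measurable},\\
h\text{ is }\mathcal F^t\text{-measurable}&\ \Longrightarrow\ \mathrm E(h|\mathcal G)\text{ is }\mathcal G^t\text{-measurable}.
\end{aligned}\tag{2.1}
$$

The tree is an *upper tree* if $\mathrm E(\xi'|\mathcal F)=\xi$ and $\mathrm E(\eta|\mathcal G)=\eta'$. It is a *lower tree* if $\mathrm E(\xi|\mathcal G)=\xi'$ and $\mathrm E(\eta'|\mathcal F)=\eta$.

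These are conditions (4.2) and (4.3) of [13], stated without reference to a particular program. Substituting an upper or lower tree for the data and the filtration gives a problem $\mathcal P^u$ or $\mathcal P^l$.

The standard trees are defined under the following assumption.

- (D) The vectors $\zeta_1,\dots,\zeta_T$ are independent. The state space of each is a unit cube, possibly of dimension zero, on which it has an almost everywhere positive density.

Divide the cubes into cells of side $1/J$. Round each coordinate of $\xi_t$ to an endpoint of its interval, independently and without bias, and call the result $\xi_t^J$. Let $\eta_t^J$ be the conditional mean of $\eta_t$ given $\xi_t^J$ and the cell of $\zeta_t$. The process $(\eta^J,\xi^J)$ with its own filtration is the *upper grid tree*. Exchanging the roles of $\eta$ and $\xi$ gives the *lower grid tree*. The corresponding problems are $\mathcal P_J^u$ and $\mathcal P_J^l$.

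**Theorem 2.2** ([13, Theorems 4.2 and 6.6]). *Under (C1)–(C3) and (D), $\inf\mathcal P_J^l\le\inf\mathcal P\le\inf\mathcal P_J^u$. If (C4) also holds, both bounds converge to $\inf\mathcal P$.*

We will use (2.1) in the following form.

**Lemma 2.3.** *Let $h$ be bounded. Then $\mathrm E(h|\mathcal F^t\vee\mathcal G^t)$ equals $\mathrm E(h|\mathcal G^t)$ if $h$ is $\mathcal G$-measurable, and $\mathrm E(h|\mathcal F^t)$ if $h$ is $\mathcal F$-measurable.*

*Proof.* In the first case put $h'=h-\mathrm E(h|\mathcal G^t)$. For $A\in\mathcal F^t$ and $B\in\mathcal G^t$ we have $\mathrm E(h'1_A1_B)=\mathrm E(h'1_B\,\mathrm E(1_A|\mathcal G))=0$, by (2.1). The second case is symmetric. ∎

Suppose that the $f_t$ are affine. For a policy $x'$ on an upper tree and $\hat x=\mathrm E(x'|\mathcal F)\in X(\mathbb F)$, the lemma gives

$$
\mathrm E(f_t(\hat x,\xi)|\mathcal F^t)=\mathrm E\big(\mathrm E(f_t(x',\xi')|\mathcal G^t)\,\big|\,\mathcal F^t\big).\tag{2.2}
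$$

For a lower tree, $x\in X(\mathbb F)$ and $x'=\mathrm E(x|\mathcal G)$, it gives

$$
\mathrm E(f_t(x',\xi')|\mathcal G^t)=\mathrm E\big(\mathrm E(f_t(x,\xi)|\mathcal F^t)\,\big|\,\mathcal G^t\big).\tag{2.3}
$$

Thus both operations preserve each constraint.

## 3 Complementarity Reformulation

In Sections 3–5 there are four stages, the first is deterministic, $\eta$ is absent, and

$$
\xi_2=s,\qquad \xi_3=(\alpha,\beta),\qquad \xi_4=(\theta,\theta').
$$

The five parameters are independent and uniform on $[0,1]$. The last two serve to express polynomials as expected shortfalls. With $\vartheta_2=\theta$ and $\vartheta_3=\theta+\theta'$,

$$
\mathrm E(a-\vartheta_e)_+=a^e/e!\qquad\text{for }a\in[0,1],\ e\in\{2,3\}.\tag{3.1}
$$

**Definition 3.1.** A polynomial on a unit cube is *representable* if it has the form

$$
\ell_0+\sum_{j\ge1}c_j\,\ell_j^{e_j}/e_j!,
$$

where the $c_j\ge0$ are rational, $e_j\in\{2,3\}$, the $\ell_j$ are rational affine functions, and $\ell_j$ maps the cube into $[0,1]$ for $j\ge1$.

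Representable polynomials are convex on the cube and are closed under nonnegative rational combinations.

**Lemma 3.2.** *Every convex rational polynomial of degree at most two is representable. If $q(w)$ is any rational polynomial of degree at most three, then $q(w)+C|w|^2$ is representable for all large integers $C$.*

*Proof.* A rational linear form can be written as $\ell=M(2\ell'-1)$, where $M$ is a positive integer and $\ell'$ maps the cube into $[0,1]$. Then $\ell^e$ and $(2M)^e\ell'^e$ differ by a polynomial of degree less than $e$.

Completing squares writes a positive semidefinite rational form as a nonnegative rational combination of squares of linear forms. This proves the first claim.

By polarization, the cubic part of $q$ is a rational combination of cubes of linear forms, and negative signs can be absorbed into the forms. So $q$ is a representable polynomial plus a rational quadratic. The quadratic becomes convex when $C|w|^2$ is added. ∎

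A *gate function* is a convex polynomial of degree at most two in at most three variables, with coefficients in $\frac14\mathbb Z\cap[-1,1]$. There are finitely many of them. We can therefore fix an integer $C\ge4$ such that

$$
q_g(v,w):=C(v^2+|w|^2)-v\,g(w)
$$

is representable for every gate function $g$. Put $\kappa:=1/(6C)\le1/24$. Since $g$ has at most ten monomials, $\kappa g<1/2$ on the unit cube.

A *circuit* is a list of gates $i=1,\dots,m$. Gate $i$ has a variable $v_i$, a stage $t_i\in\{1,2,3\}$, and a gate function $g_i$ whose arguments are among $s,\alpha,\beta,v_1,\dots,v_{i-1}$. We require that each $v_i$ is an argument of at most two gates and that $t_m=1$. The *values* of the circuit are defined recursively by

$$
v_i^*:=\kappa\,\big(\mathrm E(g_i(v^*,\xi)\,|\,\mathcal F^{t_i})\big)_+ .
$$

Its *output* is the number $\delta:=v_m^*$.

Now regard each $v_i\in[0,1]$ as a decision of stage $t_i$, and impose

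$$
\mathrm E(\kappa g_i(v,\xi)-v_i\,|\,\mathcal F^{t_i})\le0,\qquad i=1,\dots,m,\tag{3.2a}
$$

$$
R(v)-\tfrac18v_m^2\le0,\qquad\text{where}\quad R(v):=\mathrm E\sum_{i=1}^m v_i\big(v_i-\kappa g_i(v,\xi)\big).\tag{3.2b}
$$

The individual terms of $R$ need not be convex, but their sum is. Let $\nu_i\le3$ be one plus the number of gates with argument $v_i$. Let $\nu_0\le3m$ count the occurrences of $s,\alpha,\beta$ as arguments. Since $\kappa C=1/6$ and each parameter has second moment $1/3$,

$$
R(v)=\tfrac12\|v\|^2+\mathrm E\Big[\kappa\sum_i q_{g_i}+\sum_i\Big(\frac12-\frac{\nu_i}6\Big)v_i^2-\frac{\nu_0}{18}\Big].\tag{3.3}
$$

Here $\|v\|^2=\mathrm E\sum_iv_i^2$, and $q_{g_i}$ is evaluated at $v_i$ and the arguments of $g_i$. The polynomial in brackets is representable.

**Lemma 3.3.** *Assume $\delta>0$. Then (3.2) is strictly feasible, and every solution satisfies*

$$
R(v)\ge0,\qquad \tfrac23\delta\le v_m\le2\delta,\qquad \|v-v^*\|\le\delta .
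$$

*Proof.* Let $S$ be the convex set of solutions of (3.2a). Conditioning the $i$th term of $R$ on $\mathcal F^{t_i}$ shows that $R\ge0$ on $S$ and that $R(v^*)=0$. Clearly $v^*\in S$. By (3.3), $R-\frac12\|\cdot\|^2$ is convex. For $v\in S$ and $0<\lambda<1$ this gives

$$
0\le R(\lambda v+(1-\lambda)v^*)\le\lambda R(v)-\tfrac12\lambda(1-\lambda)\|v-v^*\|^2 .
$$

Dividing by $\lambda$ and letting $\lambda\downarrow0$ yields $R(v)\ge\frac12\|v-v^*\|^2$. Together with (3.2b) we obtain

$$
|v_m-\delta|\le\|v-v^*\|\le v_m/2,
$$

which implies the stated inequalities.

For $0<\varepsilon<1/2$ define recursively $v_i^\varepsilon=\varepsilon+\kappa(\mathrm E(g_i(v^\varepsilon,\xi)|\mathcal F^{t_i}))_+\in[0,1]$. This policy has margin $\varepsilon$ in (3.2a) and tends uniformly to $v^*$ as $\varepsilon\downarrow0$. The left side of (3.2b) therefore tends to $-\delta^2/8<0$. ∎

Every constraint in (3.2) bounds the conditional expectation of a representable polynomial. To *linearize* the system, replace each term $\ell_j^{e_j}/e_j!$ by a fourth-stage decision $r_j\in[0,2]$, subject to

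$$
r_j\ge\ell_j-\vartheta_{e_j}\quad\text{a.s.}
$$

By (3.1), $\mathrm E(r_j|\mathcal F^3)\ge\ell_j^{e_j}/e_j!$, with equality for the *tight* choice $r_j=(\ell_j-\vartheta_{e_j})_+$. Linearization can thus only increase the left sides of (3.2), and the tight choice leaves them unchanged. Adding a small positive constant to the tight choice shows that strict feasibility is preserved.

The linearized system has $O(m)$ variables and constraints. Its coefficients have bounded denominators and absolute values $O(m)$. We write $\Lambda(v,r)$ for the linearized left side of (3.2b).

## 4 Example

The following block of eight gates transforms a first-stage input $z$ into a first-stage output $z'$.

| Variable | Stage | Gate function |
|---|---|---|
| $v_1$ | 3 | $(\alpha+\beta)^2/4$ |
| $v_2$ | 3 | $s+(\alpha-\beta)^2/4$ |
| $v_3$ | 3 | $v_2-v_1$ |
| $v_4$ | 2 | $v_3$ |
| $v_5$ | 2 | $(z+v_4)^2/4$ |
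| $v_6$ | 2 | $s^2+(z-v_4)^2/4$ |
| $v_7$ | 2 | $v_5-v_6$ |
| $z'$ | 1 | $v_7$ |

**Lemma 4.1.** *If the input has value $z\in(0,1]$, the output has value $z'\in(0,2^{-1/z}]$.*

*Proof.* The first three gates give $v_3^*=\kappa^2(s-\alpha\beta)_+$. Since $P(\alpha\beta\le a)=a(1-\ln a)$,

$$
v_4^*=\kappa^3\int_0^sa(1-\ln a)\,da=\frac{\kappa^3s^2}{2}\Big(\frac32-\ln s\Big).
$$

Put $b=\kappa^3z/2$ and $s_0=\exp(3/2-1/b)$. As $1/b\ge3/z$, we have $s_0\le e^{-1/z}<1$. Next,

$$
v_7^*=\kappa^2(zv_4^*-s^2)_+=\kappa^2b\,s^2\big(\ln(s_0/s)\big)_+ .
$$

Integration over $s$ gives $z'=\kappa^3b\,s_0^3/9$, which lies in $(0,s_0]$. ∎

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. Our circuit begins with a first-stage gate $z_0$ whose function is the constant $1$. It continues with $n$ blocks, the $k$th of which has input $z_{k-1}$ and output $z_k$. It ends with a first-stage gate $p$ whose function is $z_n^2$. Since $1/z_0^*\ge24>\operatorname{tow}(3)$, Lemma 4.1 gives

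$$
0<z_n^*\le\frac1{\operatorname{tow}(n+3)},\qquad 0<\delta=\kappa (z_n^*)^2\le\frac1{384\operatorname{tow}(n+3)}.\tag{4.1}
$$

Take the linearized system of this circuit. Add a fourth-stage decision $r_0\in[0,2]$ with $r_0\ge s-\theta$ a.s., and replace $\Lambda\le0$ by

$$
\Lambda(v,r)+\mathrm E\,r_0-\tfrac16\le0.\tag{4.2}
$$

Note that $\mathrm E(s-\theta)_+=1/6$. The added term will measure the error of a tree. These constraints, with any linear cost, form a linear program $\mathcal L_n$.

The program $\mathcal P_n$ has one further first-stage decision $u\in[0,1]$, and its cost is $-u$. Its set $X_1$ is the unit box intersected with the rotated second-order cone constraint

$$
\kappa z_n^2\le(1-u)\,p.\tag{4.3}
$$

The functions $f_t$ remain affine.

**Lemma 4.2.** *Both programs satisfy (C1)–(C4). Every feasible policy of either program satisfies*

$$
\tfrac23\delta\le p\le2\delta\qquad\text{and}\qquad \mathrm E\,r_0-\tfrac16\le\tfrac12\delta^2 .
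$$

*Moreover, $\inf\mathcal P_n\ge-0.55$.*

*Proof.* Conditions (C1)–(C3) are clear. For (C4), take a strictly feasible solution of the linearized system, let $r_0$ slightly exceed $(s-\theta)_+$, and put $u=0$. Then (4.3) follows from (3.2a) for the last gate.

A feasible policy satisfies (3.2a) and $R(v)+(\mathrm E\,r_0-\frac16)\le p^2/8$. The term in parentheses is nonnegative, so Lemma 3.3 applies and gives both displayed claims. It also gives $z_n\ge z_n^*-\delta\ge\frac{23}{24}z_n^*$. In $\mathcal P_n$ we therefore have

$$
1-u\ge\kappa z_n^2/p\ge\tfrac12\big(\tfrac{23}{24}\big)^2>0.45 .\qquad∎
$$

## 5 Discretization

Two lemmas prepare the main theorem. They show that no upper or lower tree reproduces $\mathrm E(s-\theta)_+$ too accurately. Definition 2.1 allows the nodes to depend on the data through arbitrary measurable weights, so we cannot rely on a partition into cells. Throughout, $N$ bounds the number of scenarios and $\mathcal H:=\mathcal F^2\vee\mathcal G^2$.

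**Lemma 5.1.** *Consider an upper tree, and let $r\in[0,2]$ be $\mathcal G$-measurable with $\mathrm E(r|\mathcal F)\ge s-\theta$. Then*

$$
D:=\mathrm E\,r-\tfrac16\ge2^{-2^{N+5}} .
$$

*Proof.* Put $\hat r=\mathrm E(r|\mathcal F)$. Since $\hat r\ge(s-\theta)_+$,

$$
D=\mathrm E\big(\hat r-(s-\theta)_+\big)\ge\mathrm E(\hat r\,1_{\{\theta>s\}})=\mathrm E(r\,1_{\{\theta>s\}}).
$$

By Lemma 2.3, $q:=\mathrm E(r|\mathcal H)$ is $\mathcal G^2$-measurable, so it takes at most $N$ values. The same lemma gives $P(\theta\le s|\mathcal H)=s$. Hence $q\le2s+\mathrm E(r1_{\{\theta>s\}}|\mathcal H)$, and

$$
\mathrm E(q-2s)_+\le D.\tag{5.1}
$$

Let $\rho_j=64^{1-2^j}$, so that $\rho_j^2/16=4\rho_{j+1}$. The intervals $(\rho_j^2/16,\,4\rho_j)$ for $j=0,\dots,N$ are disjoint. One of them contains no value of $q$. Call its parameter $\rho$, and let $A=\{\rho/2\le s\le\rho\}$.

On $A$, either $q\le\rho^2/16$ or $q\ge4s$. In both cases $q\le\rho^2/16+2(q-2s)_+$. On the other hand, $A\in\mathcal F^2$ implies

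$$
\mathrm E(q1_A)=\mathrm E(\hat r1_A)\ge\mathrm E\big(\tfrac12s^21_A\big)\ge P(A)\rho^2/8 .
$$

With (5.1), this gives $2D\ge P(A)\rho^2/16=\rho^3/32$. Therefore $D\ge\rho_N^3/64\ge2^{-18\cdot2^N}\ge2^{-2^{N+5}}$. ∎

**Lemma 5.2.** *Let $s^l$ and $\theta^l$ be the components of a lower tree that correspond to $s$ and $\theta$. Then*

$$
\mathrm E(s^l-\theta^l)_+\le\frac16-\frac1{64N^2}.
$$

*Proof.* Let $y$ be the indicator of $\{s^l>\theta^l\}$. Since $y$ is $\mathcal G$-measurable, $\mathrm E(s^l-\theta^l)_+=\mathrm E(y(s-\theta))$.

By Lemma 2.3, $\pi:=\mathrm E(y|\mathcal H)$ takes at most $N$ values, and $\theta$ is uniform given $\mathcal H$. Conditioning the inequality $y(\pi-\theta)\le(\pi-\theta)_+$ on $\mathcal H$ gives $\mathrm E(y\theta|\mathcal H)\ge\pi^2/2$. Thus

$$
\mathrm E(y(s-\theta))\le\mathrm E\big(s\pi-\tfrac12\pi^2\big)=\tfrac16-\tfrac12\mathrm E(s-\pi)^2 .
$$

With probability at least $1/2$, the parameter $s$ has distance at least $1/(4N)$ from all values of $\pi$. The claim follows. ∎

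We can now prove the main result.

**Theorem 5.3.** *Let $n\ge2$. The linear program $\mathcal L_n$ and the program $\mathcal P_n$, which has one additional cone constraint, satisfy (C1)–(C4) and (D). They have four stages, five uniform parameters, and $O(n)$ variables and constraints. The constraint coefficients have bounded denominators and absolute values $O(n)$. Furthermore:*

1. *On every upper tree with at most $\operatorname{tow}(n)$ scenarios, both programs are infeasible.*
2. *On every lower tree with at most $\operatorname{tow}(n)$ scenarios, $\inf\mathcal P_n^l\le\inf\mathcal P_n-\frac14$.*
3. *The value function of $\mathcal P_n$ satisfies $\varphi(1/\operatorname{tow}(n))\le\varphi(0)-\frac14$.*
4. *In either program, every rational first-stage decision that extends to a feasible policy has a coordinate whose denominator has more than $\operatorname{tow}(n)$ binary digits.*

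*Proof.* The preliminary statements were established in Sections 3 and 4.

For assertion 1, let $x'$ be feasible on an upper tree with $N$ scenarios. By (2.2), $\mathrm E(x'|\mathcal F)$ is feasible in the original program. Apply Lemma 5.1 to the component $r_0$ of $x'$, and then use Lemma 4.2 and (4.1):

$$
2^{-2^{N+5}}\le\tfrac12\delta^2<1/\operatorname{tow}(n+3).
$$

Hence $N>\operatorname{tow}(n+1)-5\ge\operatorname{tow}(n)$.

For assertions 2 and 3, define a policy $x$ as follows. Give every gate its circuit value, except that $p=5\delta$. Choose all $r_j$ tight, and put $r_0=(s-\theta)_+$ and $u=4/5$. Then (4.3) holds, as does every other constraint apart from (4.2). The left side of (4.2) is at most

$$
R(v)=5\delta\,(5\delta-\delta)=20\delta^2\le1/\operatorname{tow}(n).
$$

The cost is $-0.8$, which is at most $\inf\mathcal P_n-1/4$ by Lemma 4.2. This proves assertion 3.

On a lower tree, take $\mathrm E(x|\mathcal G)$ and replace its component $r_0$ by $(s^l-\theta^l)_+$. The first-stage decisions are unchanged. By (2.3) and the choice of $r_0$, all constraints apart from (4.2) hold. By (2.3) and Lemma 5.2, the left side of (4.2) is at most $20\delta^2-1/(64N^2)$. This is nonpositive, because $N\le\operatorname{tow}(n)\le1/(36\delta)$. Assertion 2 follows.

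Finally, every feasible $p$ satisfies $0<p\le2\delta<1/\operatorname{tow}(n+3)$, which proves assertion 4. ∎

The theorem also limits the uniform bound on dual solutions in [13, Lemma 6.5]. Let $\varphi_J$ be the value function of $\mathcal P_n$ on the upper grid tree, and let $y_J$ be a dual solution. Weak duality gives $\varphi_J(\tau)\ge\varphi_J(0)-\tau\|y_J\|_1$ for $\tau>0$. By Theorem 2.2 and assertion 3,

$$
\liminf_{J\to\infty}\|y_J\|_1\ge\tfrac14\operatorname{tow}(n).
$$

## 6 Simpler Programs

Assertion 1 of Theorem 5.3 requires both expected value constraints and more than two stages.

The first point follows from a standard argument. Assume (C2), (C3) and (D), and suppose that $f_T\le0$ is the only constraint. Let $A_T=\{f_T\le0\}$. Let $A_{t-1}$ consist of those $(x^{t-1},\xi^{t-1})$ for which every $\xi_t$ in the cube admits an $x_t\in X_t$ with $(x^t,\xi^t)\in A_t$. These sets are closed. Since $\xi_t$ has full support and is independent of the past, backward induction shows that a feasible policy stays in every $A_t$ almost surely. If $\mathcal P$ is feasible, a feasible decision can therefore be chosen successively at every node. So $\mathcal P_J^u$ is feasible already for $J=1$.

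For the second point we determine the order of growth in two stages.

**Theorem 6.1.** *Fix $d$. Consider strictly feasible linear two-stage programs with rational data, a deterministic first stage, and $\xi_2$ uniform on $[0,1]^d$.*

1. *There is a polynomial $\pi$ such that $\mathcal P_J^u$ is feasible for all $J\ge2^{2^{\pi(L)}}$, where $L$ is the encoding length of the program.*
2. *For $d=2$ there are such programs with $O(n)$ variables and constraints, and coefficients as in Theorem 5.3, for which $\mathcal P_J^u$ is infeasible for all $J\le2^{2^n}$.*

*Proof.* If $x$ has margin $\gamma$, then $\mathrm E(x|\mathcal G)$ has margin at least $\gamma-d2^L/J$ on the upper grid tree. This follows from Lemma 2.3 and $\|\xi^J-\xi\|_\infty\le1/J$. For assertion 1 it therefore suffices to show that the supremum $\gamma^*$ of the attainable margins in $[0,1]$ is at least $2^{-2^{\mathrm{poly}(L)}}$.

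Put $w=(x_1,\gamma)\in X_1\times[0,1]$. The constraints with margin $\gamma$ take the form

$$
x_2\in Y(w,\xi):=\{x_2:Wx_2\le b(w,\xi)\},\qquad a(w)+B\,\mathrm E x_2\le0,
$$

where $a$ and $b$ are affine and $Y(w,\xi)$ is bounded. Let $Q_y(w,\xi)=\min\{y\cdot Bx_2:x_2\in Y(w,\xi)\}$. The attainable means $\mathrm E x_2$ form a compact convex set. By separation, $w$ is attainable if and only if $Y(w,\xi)\neq\emptyset$ at all vertices $\xi$ of the cube and

$$
y\cdot a(w)+\mathrm E\,Q_y(w,\xi)\le0\qquad\text{for all }y\ge0.\tag{6.1}
$$

By Farkas' lemma, the first requirement amounts to linear inequalities of polynomial bit length.

Every edge direction $e$ of $Y(w,\xi)$ spans the kernel of a row submatrix of $W$. The hyperplanes $y\cdot Be=0$ divide the orthant into cones that do not depend on $(w,\xi)$. On each cone a single vertex of $Y(w,\xi)$ is optimal, so $Q_y$ is linear in $y$ there. Thus (6.1) need only be checked on the extreme rays, which have polynomial bit length. For such $y$, linear programming duality writes $Q_y$ as a maximum of $2^{\mathrm{poly}(L)}$ affine functions of $(w,\xi)$, each of polynomial bit length.

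Call a continuous function *tame* if it is a polynomial of bounded degree on each cell of an arrangement of $2^{\mathrm{poly}(L)}$ hyperplanes, and all coefficients are rational of bit length $2^{\mathrm{poly}(L)}$. The maximum just described is tame. Integration of one variable over $[0,1]$ preserves tameness and raises the degree by at most one. Indeed, the breakpoints are affine in the other variables. Their order, including their position relative to $0$ and $1$, is fixed on the cells of a quadratically larger arrangement. On each such cell the integral is a sum of $2^{\mathrm{poly}(L)}$ antiderivatives evaluated at breakpoints.

After $d$ integrations, the attainable set is a Boolean combination of integer polynomial inequalities in $O(L)$ variables. Their degrees are at most $d+1$, and their coefficients have length $\tau=2^{\mathrm{poly}(L)}$. Quantifier elimination [1, Theorem 14.16] describes its projection on the $\gamma$-axis by univariate integer polynomials with coefficients of length $\tau(d+2)^{O(L)}$. The positive endpoint $\gamma^*$ is a root of a nonzero one among them. Cauchy's root bound completes the proof of assertion 1.

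For assertion 2, use the circuit of first-stage gates $z_0,\dots,z_n,p$ with gate functions $1,z_0^2,\dots,z_n^2$. Its linearized system involves only $\theta$ and $\theta'$, so it has two stages. Represent the last gate constraint by $2\kappa\,\mathrm E(z_n-\theta)_+\le p$. On the upper grid tree, $\theta$ is rounded to zero with probability $1/(2J)$. Hence $p\ge\kappa z_n/J$. By (2.2) and Lemma 3.3, we also have $p\le2\kappa(z_n^*)^2$ and $z_n\ge z_n^*/2$. Therefore

$$
J\ge\frac1{4z_n^*}\ge\frac{24^{2^n}}4>2^{2^n}.\qquad∎
$$

## 7 Convergence

We return to general convex programs and show that one finite upper bound can replace (C4). Throughout, (C1)–(C3) and (D) hold, $J_0$ is fixed, and $J$ ranges over the multiples of $J_0$ in the two lemmas.

The idea is to mix a feasible policy with a solution on the grid $J_0$. The first lemma shows that, in a single stage, the mean of the mixture can be reproduced exactly on every fine grid. The second carries this property backward through the stages.

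**Lemma 7.1.** *Let $\xi$ have an almost everywhere positive density on a closed cell $\Gamma$ of the grid $J_0$, and let $\xi^J$ be its rounding. Let $v^*$ be a bounded random vector, $v^0$ a function of $\xi^{J_0}$, and $0<\lambda<1$. Let $D^*$ and $D^0$ be the convex hulls of the supports of $(\xi,v^*)$ and $(\xi^{J_0},v^0)$. Then there is a polytope*

$$
A\subset D:=\lambda D^0+(1-\lambda)D^*
$$

*such that, for all large $J$, some function $v^J$ of $\xi^J$ satisfies*

$$
(\xi^J,v^J)\in A\qquad\text{and}\qquad \mathrm E v^J=\bar v:=\lambda\,\mathrm E v^0+(1-\lambda)\,\mathrm E v^* .
$$

*Proof.* For a compact convex set $A$ that projects onto $\Gamma$, put

$$
h_A(\ell,\xi)=\max\{\ell\cdot v:(\xi,v)\in A\}.
$$

This function is concave in $\xi$. Let $S(A)$ and $S_J(A)$ be the compact convex sets with support functions $\mathrm E\,h_A(\cdot,\xi)$ and $\mathrm E\,h_A(\cdot,\xi^J)$. The set $S_J(A)$ is a finite weighted sum of fibres of $A$. It thus consists of the means of all functions $v^J$ with $(\xi^J,v^J)\in A$. By Jensen's inequality, $S_J(A)\subset S(A)$.

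We first show that $\bar v$ lies in the relative interior of $S(D)$. Put $\hat v=\mathrm E(v^0|\xi)$ and $v=\lambda\hat v+(1-\lambda)v^*$. Then $(\xi,v)\in D$ a.s. and $\mathrm Ev=\bar v$, so $\bar v\in S(D)$. For $\xi$ in the interior of $\Gamma$, the point $(\xi,\hat v)$ gives positive weight to all points generating $D^0$. It therefore lies in the relative interior of $D^0$.

Suppose that $\ell$ attains its maximum over $S(D)$ at $\bar v$. Then $\ell\cdot v=h_D(\ell,\xi)$ a.s. For such an outcome with interior $\xi$, let $b$ be a supergradient of $h_D(\ell,\cdot)$ at $\xi$. The linear functional $(-b,\ell)$ is maximized over $D$ at $(\xi,v)$. It is hence maximized over $D^0$ at $(\xi,\hat v)$ and over $D^*$ at $(\xi,v^*)$.

It follows that this functional is constant on $D^0$. Since $D^0$ projects onto $\Gamma$, this determines $b$ uniquely, so $b$ does not depend on the outcome. Thus $(\xi,v^*)$ almost surely maximizes one fixed functional over $D^*$, which must then be constant on $D^*$ as well. Consequently $\ell$ is constant on every fibre of $D$, and hence on $S(D)$. This proves the claim about $\bar v$.

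Now choose increasing polytopes $A_i\subset D$ that project onto $\Gamma$ and have dense union. The union contains the relative interior of $D$, so $h_{A_i}(\ell,\xi)\uparrow h_D(\ell,\xi)$ for interior $\xi$. Hence $S(A_i)\to S(D)$ in the Hausdorff metric. For fixed $i$, the function $h_{A_i}(\ell,\cdot)$ is continuous on $\Gamma$, so $S_J(A_i)\to S(A_i)$.

By separation, a compact convex subset of $S(D)$ that is close enough to $S(D)$ contains the relative interior point $\bar v$. We can therefore take $A=A_i$ for a large $i$. ∎

Fix $\varepsilon>0$. Choose a multiple $I$ of $J_0$ such that $c$ changes by at most $\varepsilon$ when each coordinate of $\eta$ changes by at most $2/I$. Let the *label* $k_t$ record the cell of $\eta_t$ in the grid $I$ and the cell of $\xi_t$ in the grid $J_0$. Let $\bar c(k,x)$ be the value of $c$ at the centres of the recorded $\eta$-cells, and put

$$
F(k,x,\xi)=\big(\bar c(k,x),f_1(x,\xi),\dots,f_T(x,\xi)\big).
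$$

Vectors of the same dimension as $F$ are written $u=(u_0,\dots,u_T)$.

Consider the noise $\omega_t=(k_t,\xi_t^J)$. For fixed labels $k^t$, let $K_t^J$ be the set of points $(x^t,\xi^t,u)$ with the following properties:

- The components of $x^t$ and $\xi^t$ lie in their state spaces, and $u_t\le0$ if $t\ge1$.
- With the first $t$ stages frozen, there are adapted decisions $x_r\in X_r$, $r>t$, such that $\mathrm EF\le u$ and $\mathrm E(f_r|\omega_{t+1},\dots,\omega_r)\le0$ for all $r>t$.

Define $K_t^*$ in the same way with the true noise $\omega_t=\zeta_t$. All these sets are convex. The set $K_t^*$ is also closed, because the continuation policies form a weakly compact subset of $L^2$ and the constraints are convex and norm closed.

**Lemma 7.2.** *For $0<\lambda<1$, every point of $\lambda K_t^{J_0}+(1-\lambda)K_t^*$ belongs to $K_t^J$ for all large $J$.*

*Proof.* For $t=T$ the three sets coincide. Assume the claim for $t$, and take $(h^0,u^0)\in K_{t-1}^{J_0}$ and $(h^*,u^*)\in K_{t-1}^*$, where $h$ denotes the frozen history. Let $(h,u)$ be their mixture.

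For each of the two continuation policies form the vector $(x_t,\mathrm E(F|\omega_t))$. Call these vectors $v^0$ and $v^*$. By serial independence and Fubini's theorem, and up to the order of coordinates,

$$
(h^0,\xi_t^{J_0},v^0)\in K_t^{J_0}\qquad\text{and}\qquad(h^*,\xi_t,v^*)\in K_t^*\qquad\text{a.s.}
$$

Condition on a value of $k_t$ and apply Lemma 7.1. Convexity and closedness give $\{h^0\}\times D^0\subset K_t^{J_0}$ and $\{h^*\}\times D^*\subset K_t^*$. By the induction hypothesis, the finitely many vertices of $\{h\}\times A$ lie in $K_t^J$ for all large $J$. So does the whole polytope.

There are finitely many labels. For large $J$ we thus obtain a function $v^J=(x_t,u')$ of $(k_t,\xi_t^J)$ with $(h,\xi_t^J,v^J)\in K_t^J$ and $\mathrm Eu'\le u$. Join the corresponding continuation policies at the finitely many nodes. The result satisfies $\mathrm EF\le u$, the constraint $\mathrm E(f_t|\omega_t)\le u'_t\le0$, and all later constraints. The remaining conditions on $(h,u)$ are preserved by mixing. Hence $(h,u)\in K_{t-1}^J$. ∎

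**Theorem 7.3.** *Assume (C1)–(C3) and (D), and let $\mathcal P$ be feasible. Then $\inf\mathcal P_J^l\to\inf\mathcal P$. If $\mathcal P_{J_0}^u$ is feasible for some $J_0$, then also $\inf\mathcal P_J^u\to\inf\mathcal P$ as $J\to\infty$ through the multiples of $J_0$.*

*Proof.* For $\tau>0$ the relaxed program satisfies (C4), so Theorem 2.2 gives $\liminf_J\inf\mathcal P_J^l\ge\varphi(\tau)$. Weak compactness of $X(\mathbb F)$ in $L^2$ and convexity give $\varphi(\tau)\uparrow\varphi(0)$ as $\tau\downarrow0$. This proves the first claim.

Let $x^*$ be feasible in $\mathcal P$ and $x^0$ in $\mathcal P_{J_0}^u$. The policy $x^0$ is adapted to $(k_t,\xi_t^{J_0})$. By serial independence, it remains feasible when the labels are observed. Therefore

$$
(\mathrm E\,\bar c(k,x^0),0,\dots,0)\in K_0^{J_0},\qquad(\mathrm E\,\bar c(k,x^*),0,\dots,0)\in K_0^* .
$$

For all large multiples $J$, Lemma 7.2 provides a policy $x$ that is adapted to $(k_t,\xi_t^J)$, satisfies the constraints for this noise, and has

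$$
\mathrm E\,\bar c(k,x)\le\lambda\max|c|+(1-\lambda)\big(\mathrm E\,c(x^*,\eta)+\varepsilon\big).
$$

The triples $(k_t,\xi_t^J,\eta_t^J)$ are independent across stages. Hence $\mathrm E(x|\mathcal G)$ is adapted to the upper grid tree, and by Jensen's inequality it is feasible in $\mathcal P_J^u$. For $J\ge I$ its cost is at most $\mathrm E\,c(x,\eta^J)\le\mathrm E\,\bar c(k,x)+\varepsilon$.

Since $\lambda$, $\varepsilon$ and $x^*$ were arbitrary, $\limsup_J\inf\mathcal P_J^u\le\inf\mathcal P$ along the multiples of $J_0$. Theorem 2.2 gives the reverse inequality. ∎

The hypothesis on $J_0$ is evidently necessary for convergence. It is not automatic: the feasible constraints $r\in[0,2]$, $r\ge s-\theta$ and $\mathrm Er\le1/6$ are infeasible on every upper tree, by Lemma 5.1.

## 8 Conclusions

For grid trees under assumption (D), convergence of the bounds depends only on whether some upper problem is feasible. Strict feasibility guarantees this, but the size of the first feasible tree depends strongly on the structure of the program. With almost sure constraints alone, the coarsest grid is feasible. For linear two-stage programs with a fixed number of uniform parameters, the worst case is doubly exponential. With four stages it is non-elementary, and no other choice of bounding tree avoids this.

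The examples owe their behaviour to a tiny margin of strict feasibility, so they are consistent with estimates in terms of that margin. They show that a short linear description gives no elementary control over it. They do not bound the running time of methods that return only an approximate optimal value.

Two cases remain open. We have not determined the growth for linear programs with uniform data and exactly three stages. Also, assertions 2 and 3 of Theorem 5.3 use the cone constraint (4.3), and we do not know whether they can hold for purely linear programs.
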